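# Condensation on the sample in the L-1 regularized complete inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood with an L-1 penalty of strength $\beta$ for the complete model of $N$ spins, which contains all $2^N-1$ interactions. The number of samples $T$ is polynomial in $N$ and at least $N^5$. The data come from a distribution $p$ with bounded total interaction per spin, self-averaging log-probability, and at least $N/\sqrt{\log N}$ idle spins. We prove that a condensation transition occurs at $\beta_c=\sqrt{2TN\log 2}$. When $\beta/\beta_c$ is bounded away from one from below, and is at least polynomially small, the inferred model puts mass $1-\beta/\beta_c$ on the observed configurations. The remaining mass follows $p$ times a log-normal noise. The variance of the logarithm of this noise does not depend on $\beta$ and equals the entropy per spin in bits. The noise is carried by exponentially distributed spurious couplings, one for each nat of information in the dataset.

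## 1. Introduction

Fitting a model to binary data usually starts with a choice of interactions, and the result inherits whatever that choice got wrong. One may instead include every interaction and leave the choice to a regularizer. There are then exponentially more parameters than observations, and it is unclear whether the fit describes the system, the sample, or the regularizer.

Mastromatteo [1, Chapter 4] formulated this *complete inverse problem*. He called a regularizer symmetric if equally frequent configurations receive equal probabilities, and showed that such regularizers return couplings proportional to the empirical correlations when no configuration is repeated. He also observed numerically, for three spins, that the L-1 norm breaks the symmetry. We ask what the broken symmetry looks like at large $N$: **which distribution does the L-1 regularizer infer, on the observed configurations and away from them?**

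Dudík, Phillips and Schapire [2] give a consistency bound when the penalty exceeds every sampling error, which here means $\beta>\beta_c$. To our knowledge the region $\beta<\beta_c$ has not been described, although it contains every fixed Laplace prior on the couplings. Gresele and Marsili [3] treat the complete model by selecting partitions of the configurations, and find that this infers no interaction when no configuration is repeated.

The closest results in spirit concern regression. Wang, Donhauser and Yang [4] determine the error of minimum L-1 interpolation with independent Gaussian features, and Barzilai and Shamir [5] show that its consistency can fail for other distributions. The splitting of an overfitted solution into a regular part and a localized part is reviewed in [6]. For diffusion models, overfitting has been found to be harmful [7, 8]. Our features are the Walsh monomials, and the partition function is sensitive to every single configuration. The main technical step is therefore an estimate that holds on all $2^N$ configurations at once.

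Section 2 defines the problem, section 3 states the result, and section 4 gives two examples. Proofs are in the appendices.

## 2. The regularized complete inverse problem

In this section we fix the model and the assumptions, and dispose of two simpler regimes.

Let $V=\{1,\dots,N\}$ and $\Omega=\{-1,1\}^N$. For a *cluster* $\Gamma\subseteq V$ let $\phi_\Gamma(s)=\prod_{i\in\Gamma}s_i$. A vector $g=(g_\Gamma)_{\Gamma\ne\emptyset}$ defines the distribution $p_g\propto\exp\sum_\Gamma g_\Gamma\phi_\Gamma$.

The data $s^1,\dots,s^T$ are independent samples from $p=p_{g^0}$, and $\mathcal I$ is the set of observed configurations. We write $\langle\cdot\rangle$ for averages under $p$, $S=S(p)$ for its entropy, and $D$ for the Kullback–Leibler divergence. Logarithms are natural.

**Definition 2.1.** The inferred couplings $g^\star$ are the unique minimizer of
$$H(g)=-\sum_{t=1}^T\log p_g(s^t)+\beta\|g\|_1 ,$$
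and $p^\star=p_{g^\star}$. We set
$$\beta_c=\sqrt{2TN\log2},\qquad a=\frac{\beta}{\beta_c},\qquad \sigma^2=\frac{S}{N\log 2}.$$

**Definition 2.2.** Fix constants $A\ge5$ and $B,\delta>0$. A sequence of problems is *admissible* if:

- **(H1)** $\sum_{\Gamma\ni i}|g^0_\Gamma|\le B$ for every $i$.
- **(H2)** $\operatorname{Var}_p(\log p)\le N^{2-\delta}$.
- **(H3)** $p$ does not depend on the spins of some set $W$, with $n=|W|\ge N/\sqrt{\log N}$.
- **(H4)** $N^5\le T\le N^A$.

There is no restriction on the order of the interactions or on the size of $B$. Condition (H2) allows the specific heat per spin to grow as $N^{1-\delta}$. The estimator does not know $W$, and (H3) can be enforced by appending a vanishing fraction of fair coins to the data.

We write *w.h.p.* for "with probability tending to one". The first statement is the bound of [2] in our setting.

**Proposition 2.3.** *For an admissible sequence with $1+\delta\le a\le A$, w.h.p. $D(p\|p^\star)\le2\beta\|g^0\|_1/T$. Hence $D(p\|p^\star)$ and $p^\star(\mathcal I)$ tend to zero in probability.*

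The second shows that the other convex L-$\nu$ regularizers select nothing.

**Proposition 2.4.** *Replace $\|g\|_1$ by $\sum_\Gamma|g_\Gamma|^\nu$, with $\nu>1$ fixed. If $T\le N^A$, the samples are distinct and $\beta\ge e^{-N}$, then $\|g^\star\|_\infty\le e^{-cN}$ for some $c=c(\nu)>0$ and all large $N$.*

## 3. The condensed phase

In this section we describe the solution below the threshold. Define the *dressed couplings*
$$g^{\rm dr}_\Gamma=\sum_{\Gamma'\supseteq\Gamma}g_{\Gamma'}\langle\phi_{\Gamma'\setminus\Gamma}\rangle ,$$
in which higher-order interactions are averaged over the remaining spins.

**Theorem 3.1.** *Consider an admissible sequence with $N^{-A}\le a\le1-\delta$. The following hold in probability as $N\to\infty$.*

1. **Condensation.**
$$\sum_{t}\Big|p^\star(s^t)-\frac{1-a}{T}\Big|\to0,\qquad \frac{p^\star(\Omega\setminus\mathcal I)}{a}\to1 .$$

2. **Unobserved sector.** *For a fresh configuration $s\sim p$, the law of*
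$$\frac1\sigma\Big(\log\frac{p^\star(s)}{a\,p(s)}+\frac{\sigma^2}2\Big)$$
*given the data converges to the standard Gaussian. Moreover*
$$D(p\|p^\star)=\log\frac1a+\frac{\sigma^2}{2}+o(1).$$

3. **Spurious couplings.** *For each fixed $x>0$,*
$$\#\{\Gamma:|g^\star_\Gamma|>x/\beta_c\}=(1+o(1))\,TS\,e^{-x}.$$

4. **Genuine couplings.** *For each fixed $k$, $\max_{1\le|\Gamma|\le k}|(g^\star-g^0)^{\rm dr}_\Gamma|\to0$. If in addition $\|g^0\|_1\le B$, then $\|g^\star-g^0\|_\infty\to0$.*

**Remark 3.2.** The limits in statement 3, and the noise in statement 2, do not depend on $\beta$. Lowering the penalty moves mass onto the sample and leaves the relative errors elsewhere with the same law. The range of $a$ includes constant $\beta$, for which $p^\star$ is almost the empirical distribution. Its small remainder still matches $p$ within a factor of order one on typical configurations.

**Remark 3.3.** The constants have a heuristic explanation. Suppose that $K$ sampling errors exceed the effective threshold. Their overshoots are exponential with mean $1/\beta_c$. Together they raise the log-probability of each observed configuration by $K/T$. Condensation begins when this gain reaches $S$, which pins $K$ at $TS$. On a fresh configuration the same couplings contribute random signs, with total variance $2K/\beta_c^2=\sigma^2$.

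## 4. Examples

**Pure noise.** For $g^0=0$, conditions (H1)–(H3) hold and $\sigma=1$. Throughout the range of Theorem 3.1, unobserved configurations receive probabilities distributed as $a\,2^{-N}e^{Z-1/2}$, with $Z$ standard Gaussian. This is the large-$N$ form of the symmetry breaking seen in [1].

**Pairwise model.** If an admissible $p$ is pairwise, then $(g^0)^{\rm dr}_{\{i,j\}}=J_{ij}$ and its dressed couplings of higher order vanish. The inferred model has the same dressed couplings up to $o(1)$, at each fixed order, even when it has memorized almost all of its mass.

## 5. Conclusion

Under (H1)–(H4), an insufficient L-1 penalty produces a condensate on the sample together with a noisy copy of the true distribution, and the entropy alone fixes the noise. We expect that the idle spins of (H3) are unnecessary, but our proof uses them. We have not treated the window $a\to1$, couplings much smaller than $1/\beta_c$, or the cost of computing $g^\star$.

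## Appendix A. Convex duality

Let $\bar\phi_\Gamma$ denote empirical averages. For any distribution $r$, expanding $\log p_g$ gives
$$\frac{H(g)}T=S(r)+D(r\|p_g)+\sum_{\Gamma\neq\emptyset}\Big[\frac\beta T|g_\Gamma|-g_\Gamma\big(\bar\phi_\Gamma-\langle\phi_\Gamma\rangle_r\big)\Big].\tag{1}$$

*Proof of Proposition 2.3.* By Hoeffding's inequality, all $|\bar\phi_\Gamma-\langle\phi_\Gamma\rangle|$ are at most $\beta/T$ except with probability $2^{1-(a^2-1)N}$. Take $r=p$ in (1) and compare $g^\star$ with $g^0$. Finally $\|g^0\|_1\le BN$ and $p(\mathcal I)\le T2^{-n}$, so Pinsker's inequality gives the last claim. ∎

*Proof of Proposition 2.4.* The first term of $H$ is at least $T\log T$. For $p_g\propto\exp(2N\,1_{\mathcal I})$ it is at most $T\log T+2^Ne^{-2N}$, and $|g_\Gamma|\le2NT2^{-N}$. Hence $\sum|g^\star_\Gamma|^\nu\le(2/e)^N+(2NT)^\nu2^{-(\nu-1)N}$. ∎

To prove Theorem 3.1 we construct a distribution $r$ and a vector $g$ for which the last two terms of (1) are small.

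From now on $c,C>0$ are constants that may change from line to line, and $N$ is large. We write $x\simeq y$ for $x/y=1+O(N^{-c})$, and $Q(y)=\mathbb P(|Z|>y)$ for a standard Gaussian $Z$.

## Appendix B. Weights of the samples

We first decide how much of each sample is left outside the condensate. Put $\ell=-\log p$ and $\rho=\tanh B$. By (H1), the conditional mean of a spin given any other spins lies in $[-\rho,\rho]$. Hence $cN\le\ell\le CN$.

For $\kappa>0$ define
$$v(s)=\min\{1-N^{-2},\,\ell(s)/\kappa\},\qquad z_0=\beta/\sqrt{T\langle v^2\rangle}.$$
Choose $\kappa$ so that
$$2^NQ(z_0)=T\kappa\langle v\rangle .$$
A solution exists by continuity: the right side vanishes as $\kappa\to0$, and the left side vanishes as $\kappa\to\infty$.

The right side is at most $TS$. Thus $z_0^2\ge2N\log2-O(\log N)$, and $\langle v^2\rangle\le(1+o(1))a^2$. By (H2) this forces $\kappa\ge(1+c)S$, and then $|\kappa v-S|\le|\ell-S|$. With $\omega=v/\langle v\rangle$ we obtain
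$$c\le\omega\le C,\qquad\langle(\omega-1)^2\rangle\le N^{-c},\qquad\kappa\langle v\rangle\simeq S,\qquad\langle v\rangle\simeq a .$$
The last relation follows because now $z_0^2=2N\log 2+O(\log N)$.

Let $v_t=v(s^t)$, with mean $\bar v$ and Euclidean norm $|v|$. Define
$$b_t=\frac{v_t}{|v|},\quad z=\frac\beta{|v|},\quad\tau=\frac{|v|}{T\bar v},\quad\theta=\tau z=\frac{\beta}{T\bar v},\quad\epsilon=\frac\tau z,\quad K=2^NQ(z).$$
Also let $X_\Gamma=(\phi_\Gamma(s^t))_{t\le T}$, $Y_\Gamma=b\cdot X_\Gamma$ and $U=V\setminus W$.

**Lemma B.1.** *W.h.p.:*

(a) $b_t\le C/\sqrt T$, $\ \bar v\simeq a$, $\ \frac1T\sum_t|v_t-a|\le N^{-c}$, $\ z^2=2N\log2+O(\log N)$, $\ \epsilon\simeq1/\beta_c$, *and* $K=\kappa T\bar v\,(1+O(1/N))\simeq TS$.

(b) $|\tau Y_\Gamma-\langle\omega\phi_\Gamma\rangle|\le\theta-\epsilon$ *for all* $\Gamma\subseteq U$.

(c) *For nonempty $\Gamma\subseteq U$, the numbers $R_\Gamma=\sum_tb_t^2\phi_\Gamma(s^t)$ satisfy $|R_\Gamma|\le1-c$. All but $e^{o(N)}$ of them satisfy $|R_\Gamma|\le1/\log N$.*

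*Proof.* By Chebyshev's inequality, the empirical means of $\omega$ and $\omega^2$ are w.h.p. within $\log N/\sqrt T$ of their expectations. Hence $z^2=z_0^2+O(1/N)$, and (a) follows.

For (b), Bernstein's inequality shows that $\frac1T\sum_t\omega(s^t)\phi_\Gamma(s^t)$ deviates from its mean by more than $(1-1/\log N)\beta_c/T$ with probability at most $2\cdot2^{-N(1-3/\log N)}$. There are $2^{N-n}$ clusters, and $n\gg N/\log N$. Dividing by the empirical mean of $\omega$ gives $\tau Y_\Gamma$, with an error $o(\theta/\log N)$.

For (c), we have $\sum_t|b_t^2-1/T|\le N^{-c}$, so Hoeffding's inequality gives $R_\Gamma=\langle\phi_\Gamma\rangle+O(N^{-c})$ uniformly. Also $|\langle\phi_\Gamma\rangle|\le\rho$. To count large averages we use the product argument of [11]. The sum $\sum_\Gamma\langle\phi_\Gamma\rangle^{2k}$ is $2^N$ times the probability that the coordinatewise product of $2k$ independent samples is $(1,\dots,1)$. Revealing the spins in order bounds it by $(1+\rho^{2k})^N$. This is at most $2$ for $k=\lceil C\log N\rceil$. So at most $2(2\log N)^{2k}$ averages exceed $1/(2\log N)$ in modulus. ∎

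These events depend only on the spins in $U$. **We condition on those spins from now on.**

## Appendix C. Clusters near the threshold

Call a cluster *generic* if it meets $W$. For nonempty $\Lambda\subseteq W$, the *fiber* of $\Lambda$ is $\{\Gamma:\Gamma\cap W=\Lambda\}$. We regard subsets of $W$ as vectors over $\mathbb F_2$. For generic $\Gamma$ the vector $X_\Gamma$ is uniform on $\{-1,1\}^T$, and any two fibers are independent. Let $X$ be uniform on $\{-1,1\}^T$ and $Y=b\cdot X$.

**Lemma C.1.** *For $1\le y\le2z$, $\ \mathbb P(|Y|>y)=Q(y)(1+O(N^{-2}))$.*

*Proof.* We have $\log\mathbb Ee^{yY}=y^2/2+O(y^4/T)$. Under the law tilted by $e^{yY}$, the variable $Y$ has mean $y+O(y^3/T)$ and variance $1+O(y^2/T)$. By the Berry–Esseen theorem, the tilted mean of $e^{-y(Y-y)}1_{Y>y}$ is within $O(T^{-1/2})$ of its Gaussian value, which has order $1/y$. The relative error is $O(y/\sqrt T+y^4/T)$. ∎

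In particular, for $|x|\le\log^2N$,
$$2^N\,\mathbb P(|Y|>z+x/z)=Ke^{-x}\big(1+O((1+x^2)/N)\big).\tag{2}$$
Write $K_y=2^NQ(y)$, and let $\mathcal A$ be the set of generic clusters with $|Y_\Gamma|>z-1/z$.

**Lemma C.2.**

(a) *The expected number of pairs of distinct clusters in a common fiber, both with $|Y_\Gamma|>z-1$, is at most $e^{-cn}$.*

(b) *Let $z-C\log N/z\le y\le z$ and $m\le N$. The probability that each of $m$ given distinct fibers contains a cluster with $|Y_\Gamma|>y$ is at most $(CzK_y2^{-n})^m$.*

(c) *W.h.p. the $W$-parts of any $N^{0.9}$ or fewer members of $\mathcal A$ are linearly independent.*

*Proof.* (a) The variable $Y_\Gamma\pm Y_{\Gamma'}$ is a sum of independent signs with variance $2\pm2R_{\Gamma\triangle\Gamma'}$. So the probability for one pair is at most $4\exp(-(z-1)^2/(1+|R_{\Gamma\triangle\Gamma'}|))$. By Lemma B.1(c), the total is at most $2^{-n}e^{O(N/\log N)}+e^{-cN}$.

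(b) Choose one cluster and one sign in each fiber. Since the $W$-parts are distinct and nonempty, the signed sum of the $Y_\Gamma$ is centered with variance $m$. It is a sum of $T$ independent terms bounded by $Cm/\sqrt T$. By Bernstein's inequality it exceeds $my$ with probability at most
$$\exp\big(-\tfrac12my^2(1-Cmy/\sqrt T)\big)\le(Ce^{-y^2/2})^m,$$
where we used $T\ge N^5$. Sum over the $(2\cdot2^{N-n})^m$ choices.

(c) By (a), the members of $\mathcal A$ lie w.h.p. in distinct fibers. At most $2^{n(m-1)}$ sets of $m$ fibers sum to zero. Now use (b) and $\sum_{m\le N^{0.9}}2^{-n}N^{Cm}\to0$. ∎

We record two consequences. First, if $F(X)$ vanishes unless $|Y|>z-1$, then (a) and pairwise independence give
$$\operatorname{Var}\sum_{\Gamma\text{ generic}}F(X_\Gamma)\le2^N\mathbb EF^2+2\|F\|_\infty^2e^{-cn}.\tag{3}$$

Second, on the event in (c), the operators $\phi_\Gamma$ with $\Gamma\in\mathcal A$ have, under $p$, the same joint moments as independent signs up to order $N^{0.9}$. Thus for $u$ supported on $\mathcal A$ with $\|u\|_2\le C$,
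$$p\Big(\Big|\sum u_\Gamma\phi_\Gamma\Big|>(\log N)^{2/3}\Big)\le e^{-c(\log N)^{4/3}}.\tag{4}$$

## Appendix D. An estimate on all configurations

Our aim here is to exclude unobserved configurations on which the spurious couplings add up coherently. We group moments by linear dependencies, as Linial and Mosheiff [9] do for weight distributions of random linear codes. We also remove the low-degree Walsh components, which carry the observed configurations.

For $J\subseteq\{1,\dots,T\}$, let $s^J$ be the coordinatewise product of the samples in $J$. For $\psi:\mathbb R\to\mathbb R$ put
$$\hat\psi(J)=\mathbb E\Big[\psi(Y)\prod_{t\in J}X_t\Big],\qquad L_\psi(s)=\sum_{\Gamma\text{ generic}}\psi(Y_\Gamma)\phi_\Gamma(s).$$

**Lemma D.1.** *Fix $d$. Let $|\psi|\le1$ vanish on $[-y,y]$, with $y$ as in Lemma C.2(b). W.h.p., for all $s\in\Omega$,*
$$\Big|L_\psi(s)-2^N\sum_{|J|\le d}\hat\psi(J)1_{s=s^J}\Big|\le N^{0.8}\sqrt{K_y}+N^{0.05}\,2^N\max_{|J|>d}|\hat\psi(J)|.$$

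We use Edmonds' covering theorem [10]: a finite family of vectors is a union of two independent subfamilies if every subfamily has cardinality at most twice its rank.

*Proof.* **Reduction to fibers.** Fix $s$. For $x\in\{-1,1\}^T$ put
$$G_1(x)=\sum_{\Gamma\subseteq U}\psi\big(b\cdot(X_\Gamma x)\big)\phi_\Gamma(s),$$
where $X_\Gamma x$ is the entrywise product. Its Walsh coefficients are $2^{N-n}\hat\psi(J)$ if $s$ and $s^J$ agree on $U$, and zero otherwise.

Let $G_0=G_1$ when at most one $\Gamma\subseteq U$ has $|b\cdot(X_\Gamma x)|>y$, and $G_0=0$ otherwise. By Lemma C.2(a), $\mathbb E|G_1-G_0|\le C2^{-n}e^{-cn}$. Let $G$ be $G_0$ with its Walsh components of degree at most $d$ removed.

We have $\sum_{\emptyset\ne\Lambda\subseteq W}\phi_\Lambda(ss^J)=2^n1_{s=s^J\text{ on }W}-1$. Hence, when no fiber contains a pair as in Lemma C.2(a), the left side of the lemma equals $|\Sigma|+O(e^{-cn})$, where
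$$\Sigma=\sum_{\Lambda\neq\emptyset}G(X_\Lambda)\phi_\Lambda(s).$$

Put $\Delta=1+2^N\max_{|J|>d}|\hat\psi(J)|$. Then
$$\|\hat G\|_\infty\le\Delta2^{-n},\qquad|G|\le1_E+N^C2^{-n},\qquad\mathbb EG^2\le N^C2^{-n},$$
where $E$ is the event that the fiber contains a cluster above $y$.

**Expansion of a high moment.** Let $m=2\lceil30N/\log N\rceil$, so that $m\le n/2$. We bound $\mathbb E\Sigma^m$ by the sum of $|\mathbb E\prod_iG(X_{\Lambda_i})|$ over all $m$-tuples.

Fix the pattern of equalities in the tuple. Suppose it has $k$ fibers occurring once and $k_2$ repeated fibers. Fix the repeated fibers, and call their span $D_0$. Let $k-j$ be the rank of the single fibers modulo $D_0$. For given $j$ there are at most
$$2^k\,2^{n(k-j)}\,2^{mj}\tag{5}$$
choices of single fibers. Put $L=CzK_y$, which is at least $m$, and $P=2^m(L2^{-n})^{k_2}$.

**Many dependencies.** By Lemma C.2(b), each tuple contributes at most $P(N^C2^{-n})^k$. Multiplying by (5) gives $P\,2^kN^{Ck}2^{-nj/2}$. This is at most $P2^k$ once $j\ge j_0:=C'\sqrt{\log N}$, for a large enough constant $C'$.

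**Few dependencies.** Let $j<j_0$. Take a maximal set $\mathcal D$ of single fibers whose cardinality is at least twice its rank modulo $D_0$. Let $D_1$ be the span of $D_0$ and $\mathcal D$. Suppose that the remaining $k'$ single fibers have rank $k'-j'$ modulo $D_1$. Then $|\mathcal D|\le2(j-j')$.

By maximality, these $k'$ fibers satisfy Edmonds' condition modulo $D_1$. They are therefore covered by two bases, whose complements are disjoint sets of size $j'$.

Condition on all $X_\Lambda$ with $\Lambda\in D_1$, and expand the $k'$ factors in Walsh series. A term indexed by $(J_i)$ survives only if $\sum_{i:\,t\in J_i}\Lambda_i\in D_1$ for every $t$. Such a family $(J_i)$ is determined by its restriction to the complement of either basis. Cauchy–Schwarz over the two complements bounds the conditional expectation by
$$\|\hat G\|_\infty^{k'-2j'}(\mathbb EG^2)^{j'}.$$
Bound the other factors by Lemma C.2(b). The tuple then contributes at most $P\Delta^kN^{Cj}2^{-n(k-j)}$. Multiplying by (5) gives
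$$P\,2^k\Delta^k(N^C2^m)^j\le P\Delta^kN^{o(m)}.$$

**Summation.** There are at most $2^{nk_2}$ choices of repeated fibers, and at most $2^mm^{m-k-k_2}$ patterns. Since $k_2\le(m-k)/2$, we have $m^{m-k-k_2}L^{k_2}\le(mL)^{(m-k)/2}$. Therefore
$$\mathbb E\Sigma^m\le\big(N^{o(1)}\max\{N^{3/4}\sqrt{K_y},\,\Delta\}\big)^m .$$
By Markov's inequality, $|\Sigma|$ exceeds half the claimed bound with probability at most $N^{-0.04m}\le e^{-2N}$. A union bound over $s$ completes the proof. ∎

We estimate $\hat\psi$ by the following identity. If $J'\subseteq J$ and $|J'|=j$, then
$$\hat\psi(J)=\Big(\prod_{t\in J'}b_t\Big)\,\mathbb E\Big[\psi^{(j)}(Y')\prod_{t\in J\setminus J'}X_t\Big].\tag{6}$$
Here $Y'$ is $Y$ with the $X_t$, $t\in J'$, replaced by independent uniform variables on $[-1,1]$. Thus $|Y'-Y|\le Cj/\sqrt T$.

## Appendix E. Approximate solutions

All statements in this appendix hold w.h.p.

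### E.1 Soft thresholding

Define
$$\gamma(y)=\epsilon\,\operatorname{sgn}(y)\min\{z(|y|-z)_+,\ \log^2N\}.$$
Put $g^1_\Gamma=\gamma(Y_\Gamma)$ for generic $\Gamma$, and $g^1_\Gamma=0$ otherwise. Let $f=L_\gamma$, and call $\Gamma$ *active* if $g^1_\Gamma\ne0$. By (2), no generic cluster reaches the cutoff $\log^2N$.

Equations (2) and (3) give, for each fixed $x>0$,
$$\#\{|g^1_\Gamma|>x\epsilon\}\simeq Ke^{-x},\qquad|\mathcal A|\le CK,\qquad\epsilon\|g^1\|_1\le C,\qquad\|g^1\|_2^2\simeq2K\epsilon^2\simeq\sigma^2.\tag{7}$$

By (6), $\mathbb Ef(s^t)=b_t\tau K(1+O(1/N))=\kappa v_t+O(1)$. By (3), the variance of $f(s^t)$ is bounded. Hence
$$\sum_t\big(f(s^t)-\kappa v_t\big)^2\le T\log^2N.\tag{8}$$

A second difference of $\gamma(Y)$ in two coordinates is $O(1/T)$, and it vanishes unless $Y$ is within $C/\sqrt T$ of a kink of $\gamma$. Lemma C.1 then gives $2^N|\hat\gamma(J)|\le1$ for $|J|\ge2$. Also $\hat\gamma(\emptyset)=0$. Lemma D.1, applied with $d=1$ to $\gamma/(\epsilon\log^2N)$, yields
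$$|f(s)|\le N^{0.81}\qquad\text{for all }s\notin\mathcal I.\tag{9}$$

### E.2 The distribution $r$

Let $M=2\lceil N^{0.85}\rceil$ and $\Psi(x)=\sum_{j\le M}x^j/j!$. This polynomial is positive, and $|\Psi(x)-e^x|\le2^{-M}e^{2|x|}$. Define a truncated analogue of a Riesz product:
$$q=\frac{\omega\,p\,\Psi(f)}{\langle\Psi(f)\rangle},\qquad r=\bar v\,q+\frac1T\sum_t(1-v_t)\delta_{s^t},\qquad w_\Gamma=\tau Y_\Gamma-\langle\phi_\Gamma\rangle_q .$$

**Lemma E.1.** *The functions $q$ and $r$ are probability distributions, and $q(\mathcal I)\le e^{-cN}$. Uniformly outside $\mathcal I$, $q\simeq\omega p\,e^{f-\sigma^2/2}$. For generic $\Gamma$ with $|Y_\Gamma|>z-1$,*
$$w_\Gamma=\tau\operatorname{sgn}(Y_\Gamma)\min\{|Y_\Gamma|,z\}+O(\epsilon/N^2).$$
*For every other nonempty cluster, $|w_\Gamma|\le\theta-\epsilon$.*

*Proof.* Expand $\Psi(f)$ as a multilinear polynomial in the active operators. Comparing $\Psi$ with the exponential for independent signs shows that a set $\mathcal C$ of at most $M$ active clusters has coefficient
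$$\prod_\Gamma\cosh g^1_\Gamma\prod_{\Gamma\in\mathcal C}\tanh g^1_\Gamma+O(2^{-M}).$$
By Lemma C.2(c), different sets $\mathcal C$ have different total $W$-parts.

Since $\omega p$ does not depend on the spins in $W$, only $\mathcal C=\emptyset$ contributes to the normalization, which is $\simeq e^{\sigma^2/2}$. The form of $q$ outside $\mathcal I$ follows from (9). On $\mathcal I$ we have $\Psi(f)\le N^{CM}=e^{o(N)}$ and $p\le e^{-cN}$.

Likewise, at most one set $\mathcal C$ contributes to $\langle\phi_\Gamma\rangle_q$. There are three cases.

- If $\Gamma\subseteq U$, then $\mathcal C=\emptyset$ and Lemma B.1(b) applies.
- If $\Gamma$ is generic and $|Y_\Gamma|\le z-1$, then $|w_\Gamma|\le\theta-\tau+2\epsilon\log^2N\le\theta-\epsilon$.
- If $\Gamma$ is generic and $|Y_\Gamma|>z-1$, no other cluster of its fiber is active. Either $\Gamma$ is active and $\mathcal C=\{\Gamma\}$, or any contributing set has $|\mathcal C|\ge2$. In both cases $\langle\phi_\Gamma\rangle_q=g^1_\Gamma+O(\epsilon^2\log^4N)$. ∎

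With this $r$, identity (1) becomes
$$\frac{H(g)}T=S(r)+D(r\|p_g)+\bar v\,\Pi(g),\qquad\Pi(g)=\sum_{\Gamma\neq\emptyset}\big(\theta|g_\Gamma|-g_\Gamma w_\Gamma\big).\tag{10}$$
The functional $\Pi$ is subadditive and positively homogeneous, and $\Pi(g)\le3\theta\|g\|_1$. Thus $\Pi(g^0)\le C/N$. By (7) and Lemma E.1, also $\Pi(g^1)\le C/N$.

### E.3 Matching the observed configurations

The values $f(s^t)$ fluctuate, and must be corrected to the targets
$$y_t=\kappa v_t+\log\frac{1-v_t}{T\bar v}+\frac{\sigma^2}2=\kappa v_t+O(\log N).$$

**Lemma E.2.** *There are $\zeta=1+O(N^{-0.3})$ and a function $f'$, with nonconstant Walsh coefficients $g'$, such that*
$$\zeta f(s^t)+f'(s^t)=y_t\ \ \text{for all }t,\qquad|f'|\le1/N\ \text{ outside }\mathcal I,\qquad\theta\|g'\|_1\le N,\qquad\Pi(g')\le N^{-c}.$$

*Proof.* We use a more populous layer of clusters just below the threshold. Fix a smooth nonzero function $0\le h_0\le1$ supported in $[0,1]$, and set
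$$z'=z-\frac{10\log T}{z},\qquad h(y)=h_0\big(z(|y|-z')\big),\qquad\tilde h=h\cdot\operatorname{sgn},\qquad K'=2^N\mathbb Eh(Y).$$
By (2), $K'$ has order $KT^{10}$. For $\psi\in\{h,\tilde h\}$ and fixed $j\le|J|$, (6) gives $2^N|\hat\psi(J)|\le C_jK'(N/T)^{j/2}$. Lemma D.1 therefore yields
$$L_\psi(s)=2^N\sum_{|J|\le10}\hat\psi(J)1_{s=s^J}+O(K'T^{-4}).\tag{11}$$
The configurations $s^J$ with $|J|\le10$ are distinct, since two of them coincide with probability at most $2^{-n}$.

**Construction.** Put $\Theta=N^{0.2}\sqrt T$ and $u_t=\Theta L_{\tilde h}(s^t)/K'$. By (6) and (11), $u_t=\mu\kappa v_t+O(1)$ for a number $\mu=O(N^{-0.3})$ independent of $t$.

Choose $\zeta$ so that the vector $\eta_t=y_t-\zeta f(s^t)-u_t$ is orthogonal to $b$. Since $(\kappa v_t)$ is a multiple of $b$ with norm of order $N\sqrt T$, (8) gives
$$\zeta=1+O(N^{-0.3}),\qquad\|\eta\|_2\le C\sqrt T\log N .$$
For generic $\Gamma$ define
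$$g^2_\Gamma=\frac{h(Y_\Gamma)}{K'}\big(\Theta\operatorname{sgn}Y_\Gamma+\eta\cdot X_\Gamma\big).$$
The corresponding function is
$$f^{(2)}(s)=\frac\Theta{K'}L_{\tilde h}(s)+\frac1{K'}\sum_t\eta_tL_h(ss^t).$$

**Values on the sample.** By (6), for $t\ne t'$,
$$2^N\hat h(\{t,t'\})/K'=b_tb_{t'}\big(c_2+O(1/N)\big),$$
where $c_2=O(N)$ does not depend on $t,t'$. Using (11) and $\eta\cdot b=0$, we get
$$f^{(2)}(s^t)=u_t+\eta_t+O\big(\|\eta\|_2/(N\sqrt T)\big).$$
Cancel the last error by a function $f^{(3)}$ supported on $\mathcal I$. By Cauchy–Schwarz and Parseval, its Walsh coefficients $g^3$ satisfy $\|g^3\|_1\le C\|\eta\|_2/N$. So $\theta\|g^3\|_1\le C\log N/\sqrt N$. We take $f'=f^{(2)}+f^{(3)}$.

**Values elsewhere.** Let $s\notin\mathcal I$. Since $\tilde h$ is odd, (11) gives $L_{\tilde h}(s)=O(K'(N/T)^{3/2})$. The configuration $ss^t$ is never $s^\emptyset$, and it is a product of two samples for at most three values of $t$. For those values $L_h(ss^t)=O(K'N/T)$. For the others it is $O(K'N^2/T^2)$, because $h$ is even. Hence $|f'(s)|\le CN\log N/\sqrt T\le1/N$.

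**Cost.** Since $\eta\perp b$, Hoeffding's inequality gives
$$2^N\,\mathbb P\big(|Y|>z',\ |\eta\cdot X|>x\|\eta\|_2\big)\le4\cdot2^Ne^{-(z'^2+x^2)/2}\le CzK'e^{-x^2/2},$$
with $\eta$ held fixed and $X$ an independent uniform vector. Combined with $2^N\mathbb Eh=K'$, this gives $2^N\mathbb E[h(Y)(\eta\cdot X)^4]\le CK'\|\eta\|_2^4\log^2N$. Expand the fourth power and apply (11) at the products of four samples:
$$\frac1{K'}\sum_{\Gamma\text{ generic}}h(Y_\Gamma)(\eta\cdot X_\Gamma)^4\le CT^2\log^6N.$$
In particular $\|g^2\|_1\le C\Theta$, so $\theta\|g'\|_1\le N$.

On the support of $g^2$, Lemma E.1 gives $w_\Gamma=\theta\operatorname{sgn}Y_\Gamma+O(\epsilon\log N)$. The sign of $g^2_\Gamma$ differs from that of $Y_\Gamma$ only if $|\eta\cdot X_\Gamma|>\Theta$. Therefore
$$\Pi(g^2)\le C\epsilon\Theta\log N+C\theta\,\Theta^{-3}T^2\log^6N\le N^{-c}.\qquad∎$$

### E.4 The duality gap

Let $\tilde g=g^0+\zeta g^1+g'$. By subadditivity, $\Pi(\tilde g)\le N^{-c}$. The distribution $p_{\tilde g}$ is proportional to
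$$\pi=\bar v\,p\,e^{\zeta f+f'-\sigma^2/2},\qquad\text{with}\qquad\pi(s^t)=\frac{1-v_t}T\,e^{\kappa v_t-\ell(s^t)}.$$
Put $\Phi(x)=e^x-1-x$. Since $\log x\le x-1$,
$$D(r\|p_{\tilde g})\le\sum_sr\,\Phi\big(\log(\pi/r)\big).$$

Outside $\mathcal I$ we have $\log(\pi/r)=-\log\omega+(\zeta-1)f+O(N^{-c})$. By (9), for every fixed $\lambda$,
$$\langle e^{\lambda f}1_{\Omega\setminus\mathcal I}\rangle\le2\langle\Psi(\lambda f)\rangle\le C_\lambda .$$
Use $\Phi(x)\le x^2e^{|x|}$, Cauchy–Schwarz and $\langle(\omega-1)^2\rangle\le N^{-c}$. These configurations then contribute at most $\bar vN^{-c}$.

On $\mathcal I$, samples with $\kappa v_t=\ell(s^t)$ contribute $O(e^{-cN})$. The other samples have $1-v_t=N^{-2}$ and contribute $O(1/N)$ in total. They exist only if $\kappa\le CN$, in which case $\bar v\ge c$. Thus
$$D(r\|p_{\tilde g})+\bar v\,\Pi(\tilde g)\le\bar vN^{-c}.\tag{12}$$

## Appendix F. Proof of Theorem 3.1

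We first bound $\|g^\star\|_1$. We have $\sum_s\pi(s)\le1+C\bar v$. Treating $v_t\le1/2$ and $v_t>1/2$ separately gives $-\log(T\pi(s^t))\le CNv_t$. Hence
$$T\log T+\beta\|g^\star\|_1\le H(g^\star)\le H(\tilde g)\le T\log T+CNT\bar v+\beta\|\tilde g\|_1 .$$
Since $\beta=T\bar v\theta$ and $\theta=z^2\epsilon$, it follows that $\epsilon\|g^\star\|_1\le C$. Lemma E.1 then gives
$$\Pi(g^\star)\ge\frac\epsilon2\sum_{\Gamma\notin\mathcal A}|g^\star_\Gamma|-\frac CN .$$
Combining (10), (12) and the minimality of $g^\star$, we obtain
$$D(r\|p^\star)\le\bar vN^{-c},\qquad\epsilon\sum_{\Gamma\notin\mathcal A}|g^\star_\Gamma|\le N^{-c}.\tag{13}$$

**Statement 1.** The first limit follows from Pinsker's inequality and Lemma B.1(a). For the second, put $F=\log(p^\star/r)$, so that $D(r\|p^\star)=\sum_sr\,\Phi(F)$. Since $|x|+|e^x-1|\le C(\Phi(x)+\sqrt{\Phi(x)})$, (13) gives
$$\sum_{s\notin\mathcal I}q\,\big(|F|+|e^F-1|\big)\le N^{-c}.\tag{14}$$
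Thus $p^\star(\Omega\setminus\mathcal I)\simeq\bar v\simeq a$.

**Statement 2.** Define
$$\Xi=\log\frac{p^\star}{ap}-f+\frac{\sigma^2}2 .$$
Then $|\Xi|\le N^C$ everywhere, and $\Xi=F+\log\omega+O(N^{-c})$ outside $\mathcal I$. By (4), $q\ge N^{-o(1)}p$ except on a set whose $p$-probability is smaller than every power of $1/N$. So (14) implies
$$\langle|\Xi|\rangle\le N^{-c}.\tag{15}$$

The fixed-order moments of $f$ are those of a sum of independent signs, with vanishing coefficients and variance $\simeq\sigma^2\in[c,1]$. Hence $f/\sigma$ is asymptotically standard Gaussian. The formula for the divergence follows from (15) and $\langle f\rangle=0$.

**Statement 3.** The nonconstant Walsh coefficients of $\Xi$ are $e=g^\star-g^0-g^1$. Put
$$\chi=\epsilon\sum_{\Gamma\in\mathcal A}\operatorname{sgn}(e_\Gamma)\phi_\Gamma .$$
By (4), (7) and (15), $|\langle\Xi\chi\rangle|\le N^{-c}$. Operators with different $W$-parts are orthogonal under $p$, and each fiber contains at most one member of $\mathcal A$. Therefore
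$$\langle\Xi\chi\rangle\ge\epsilon\sum_{\Gamma\in\mathcal A}|e_\Gamma|-\epsilon\sum_{\Gamma\notin\mathcal A}|e_\Gamma| .$$
With (13) and $\|g^0\|_1\le BN$, this gives $\epsilon\|g^\star-g^1\|_1\le N^{-c}$. For fixed $x'>0$, only $o(\epsilon^{-2})=o(K)$ coordinates of $g^\star$ and $g^1$ can thus differ by more than $x'\epsilon$. Apply (7) at $x\pm2x'$ and let $x'\to0$.

**Statement 4.** The dressed coupling $e^{\rm dr}_\Gamma$ is the $p$-average of
$$2^{-|\Gamma|}\sum_{s'_\Gamma}\phi_\Gamma(s')\,\Xi(s'_\Gamma,s_{V\setminus\Gamma}).$$
By (H1), changing the spins in $\Gamma$ changes $p$ by a factor at most $e^{2B|\Gamma|}$. So $|e^{\rm dr}_\Gamma|\le e^{2B|\Gamma|}\langle|\Xi|\rangle$. Only clusters with the same $W$-part as $\Gamma$ contribute to $(g^1)^{\rm dr}_\Gamma$, and at most one of them is active. Hence $|(g^1)^{\rm dr}_\Gamma|\le\epsilon\log^2N$, which proves the first claim.

If $\|g^0\|_1\le B$, then $p\ge e^{-2B}2^{-N}$. Therefore $\|e\|_\infty\le2^{-N}\sum_s|\Xi(s)|\le e^{2B}\langle|\Xi|\rangle$, and the second claim follows. ∎

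## Bibliography

[1] I. Mastromatteo. *On the typical properties of inverse problems in statistical mechanics.* PhD thesis, arXiv:1311.0190.

[2] M. Dudík, S. J. Phillips and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* 8 (2007).

[3] L. Gresele and M. Marsili. On maximum entropy and inference. arXiv:1801.01159.

[4] G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum ℓ1-norm interpolation of noisy data. arXiv:2111.05987.

[5] D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

[6] P. L. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica* 30 (2021).

[7] T. Farghly, B. Dupuis, A. Durmus and U. Simsekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671.

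[8] R. Urfin, T. Bonnaire, G. Biroli and M. Mézard. Double descent and malign overfitting in diffusion models. arXiv:2609.26392.

[9] N. Linial and J. Mosheiff. On the weight distribution of random binary linear codes. arXiv:1806.08392.

[10] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards* 69B (1965).

[11] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33 (1986).
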